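\documentclass[a4paper,11pt]{amsart}

\usepackage[margin=2.7cm]{geometry}
\usepackage{enumerate}
\usepackage{mathtools, amssymb, bm}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\transp}{^{\mathsf T}}
\newcommand{\herm}{^{\ast}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}

\title[Least Squares with Noisy Samples: An Elementary Proof]
{An Elementary Proof of the Error Guarantee for Least Squares Approximation with Noisy Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Bartel bounds, with high probability, the $L_2(D,\varrho_T)$-error of weighted least squares for noisy samples drawn from a second measure $\varrho_S$.
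Its proof relies on the matrix Chernoff, Bernstein, and Hanson--Wright inequalities.
We give a short proof from first principles.
Residual and noise are kept in a single centered vector sum, and both this sum and the Gram matrix are controlled by a one-step estimate followed by Markov's inequality.
The oversampling condition stays the same, while the bound and the failure probability improve.

The printed theorem omits a density factor in its $L_\infty$-term.
We prove it for all densities with this factor in place, and exactly as printed in a range that includes $\mathrm d\varrho_T/\mathrm d\varrho_S\le 2$.
An example on the unit interval shows that the printed form is false in general.
\end{abstract}

\maketitle

\section{Introduction}

We consider the problem of approximating a fixed function $f\colon D\to\C$ from data
\begin{align*}
    \bm y = (f(\bm x^1)+\varepsilon_1,\dots,f(\bm x^n)+\varepsilon_n)\transp ,
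\end{align*}
where the points $\bm x^i$ follow a source measure $\varrho_S$, the $\varepsilon_i$ are random noise, and the error is taken with respect to a target measure $\varrho_T$.
Under logarithmic oversampling, bounds in expectation are available for plain least squares, cf.\ \cite{CDL13}, and for weighted least squares, cf.\ \cite{CM17}.
Bartel \cite[Thm.~1.1]{Bartel23} obtained a corresponding bound with high probability.
His proof treats the Gram matrix with the matrix Chernoff inequality of \cite{Tropp12}, which rests on Lieb's concavity theorem, the discretization error with Bernstein's inequality, and the noise with the Hanson--Wright inequality of \cite{Bellec19}.
The closest other result we know is \cite[Thm.~1]{HKZ14} on plain least squares with sub-Gaussian noise.
It also uses a separate concentration inequality for each of these three parts.

We simplify the argument in two ways:
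\begin{itemize}
\item
    We do not separate the discretization error from the noise.
    Together they form one centered sum in $\C^m$, which we bound by means of the tangent line of the square root, cf.\ Lemma~\ref{l:vector}.
    This replaces both the Bernstein and the Hanson--Wright inequality.
\item
    We obtain the lower bound for the Gram matrix from one scalar inequality and Parseval's identity, cf.\ Lemma~\ref{l:trace}.
    Neither Lieb's theorem nor the Golden--Thompson inequality is needed.
\end{itemize}
No concentration result is imported.
The lemmas are known up to constants, and our contribution lies in their short proofs and in the reduction to them.
Earlier ideas are credited where they are used.

To state the theorem we fix some notation.
Let $\beta\colon D\to(0,\infty)$ be such that $\mathrm d\varrho_S = 1/\beta\,\mathrm d\varrho_T$ is a probability measure.
We write $L_2=L_2(D,\varrho_T)$ and $\|\cdot\|_\infty$ for the essential supremum.
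For a space $V_m\subset L_2$ with orthonormal basis $\eta_0,\dots,\eta_{m-1}$ we set
\begin{align*}
    N(\bm x)=\sum_{k=0}^{m-1}|\eta_k(\bm x)|^2
    \quad\text{and}\quad
    K=\|\beta N\|_\infty .
\end{align*}
The weighted least squares approximation $S_m\bm y$ is a minimizer of $\sum_{i=1}^n\beta(\bm x^i)|g(\bm x^i)-y_i|^2$ over $g\in V_m$.
With the orthogonal projection $Pf$ of $f\in L_2$ onto $V_m$, the residual $r=f-Pf$, and $e_2=\|r\|_{L_2}$, the only error splitting we need is
\begin{align}\label{eq:split}
    \|f-S_m\bm y\|_{L_2}^2 = e_2^2+\|S_m\bm y-Pf\|_{L_2}^2 .
\end{align}

\begin{theorem}[{cf.\ \cite[Thm.~1.1]{Bartel23}}]\label{t:main}
Let $f\in L_2$ and let $\bm x^1,\dots,\bm x^n$ be drawn independently from $\varrho_S$.
Let $\varepsilon_1,\dots,\varepsilon_n$ be centered complex random variables, independent of each other and of the points, with $\E|\varepsilon_i|^2\le\sigma^2$ and $|\varepsilon_i|\le B$.
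Suppose that $t\ge0$ and
\begin{align}\label{eq:oversampling}
    10K(\log(m)+t)\le n .
\end{align}
Then, with probability exceeding $1-3\exp(-t)$,
\begin{align}\label{eq:main}
    \|f-S_m\bm y\|_{L_2}^2
    \le 14\Big(e_2+\sqrt{\frac tn}\,e_\infty\Big)^2
    +4\|\beta\|_\infty\Big(\frac mn\Big(14B\sqrt{t\sigma^2}+\sigma^2\Big)+\frac{128B^2t}{n}\Big)
\end{align}
in each of the following cases:
\begin{enumerate}[\upshape(i)]
\item $e_\infty=\|\sqrt\beta\,r\|_\infty$, with no further assumption;
\item $e_\infty=\|r\|_\infty$ and $5t\|\beta^2N\|_\infty\le n$, which follows from \eqref{eq:oversampling} whenever $\|\beta\|_\infty\le2$.
\end{enumerate}
\end{theorem}

For $B=0$ the noise terms are read as zero, even if $\beta$ is unbounded.

The two cases need a comment.
In \cite{Bartel23} the bound is printed with $e_\infty=\|r\|_\infty$ for arbitrary $\beta$.
In that generality it is false, as we show in Section~\ref{sec:example}.
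A factor $\beta$ is lost in the proof of \cite[Thm.~3.2]{Bartel23} when the variance and the supremum of $\beta|r|^2-e_2^2$ are estimated.
Both estimates are valid with $e_\infty=\|\sqrt\beta\,r\|_\infty$, so (i) is the statement which that argument supports.
Case (ii) is the printed inequality itself.
It covers $\varrho_S=\varrho_T$, and hence the applications with the Legendre, $H^1$, and $H^2$ bases in \cite[Sec.~4]{Bartel23}.
For a probability measure $\varrho_T$ it also covers the sampling density $1/\beta=(1+N/m)/2$, for which $K\le 2m$, cf.\ \cite{Adcock24}.

Our argument gives the following sharper bound, and Theorem~\ref{t:main} follows by comparing constants.

\begin{theorem}[Refined $L_2$-error bound]\label{t:refined}
Let $f$, the points, and the noise be as in Theorem~\ref{t:main}, let $t\ge1$ satisfy \eqref{eq:oversampling}, and put $R=\|\beta\sqrt N\,r\|_\infty$.
Then, with probability at least $1-2\exp(-t)$, the approximation $S_m\bm y$ is unique and
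\begin{align}\label{eq:refined}
    \|f-S_m\bm y\|_{L_2}^2
    \le\Big(1+\frac{96Kt}{n}\Big)e_2^2+\frac{64t^2R^2}{n^2}
    +32\|\beta\|_\infty\frac{m\sigma^2+2tB^2}{n} .
\end{align}
\end{theorem}

The shape of \eqref{eq:refined} is that of \cite[Thm.~1]{HKZ14}, except that $m$ is multiplied by the variance of the noise rather than by a sub-Gaussian constant.

Section~\ref{sec:prob} proves the two tail bounds we need.
Section~\ref{sec:lsq} deduces both theorems from them, and Section~\ref{sec:example} contains the counterexample.

\section{Tools from probability theory}\label{sec:prob}

Both tail bounds follow the usual Chernoff scheme.
Let $Z_1,\dots,Z_n$ be independent random vectors or Hermitian matrices, let $\gamma\in\mathbb R$, and let $\Phi$ be a positive continuous function with
$\E\,\Phi(z+Z_i)\le e^{\gamma}\Phi(z)$ for every $i$ and every fixed $z$.
Integrating out one summand at a time gives $\E\,\Phi(\sum_iZ_i)\le e^{n\gamma}\Phi(0)$.
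By Markov's inequality,
\begin{align}\label{eq:markov}
    \Phi\Big(\sum_{i=1}^nZ_i\Big)\le e^{t+n\gamma}\,\Phi(0)
    \quad\text{with probability at least } 1-\exp(-t).
\end{align}

We begin with vectors.
It matters that $t$ multiplies only the variance in a single direction in the following lemma.
A bound involving $t\,\E\|\bm\xi_i\|_2^2$, as obtained from the potential $\cosh(\lambda\|\bm z\|_2)$ of Pinelis \cite{Pinelis94}, would lead to a term $tm\sigma^2/n$, which is too large for \eqref{eq:main}.
Up to constants the lemma follows from Talagrand's inequality, cf.\ \cite{Bousquet02}; see \cite{Janz26} for related martingale bounds.
We prove it directly with a potential that is familiar as a Lyapunov function for Langevin dynamics, cf.\ \cite{DM17}.

\begin{lemma}[Sums of vectors]\label{l:vector}
Let $t\ge1$ and $a\ge0$.
Let $\bm\xi_1,\dots,\bm\xi_n$ be independent centered random vectors in $\C^m$ such that, for all $i$ and all fixed $\bm u$ with $\|\bm u\|_2\le1$,
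\begin{align*}
    t\|\bm\xi_i\|_2\le a\ \text{ almost surely}
    \quad\text{and}\quad
    \E\|\bm\xi_i\|_2^2+2t\,\E|\bm u\herm\bm\xi_i|^2\le \frac{a^2}{n} .
\end{align*}
Then $\|\sum_{i=1}^n\bm\xi_i\|_2^2\le8a^2$ with probability at least $1-\exp(-t)$.
\end{lemma}

\begin{proof}
The case $a=0$ is trivial, so we may rescale to $a=1$.
Put $\varphi(\bm z)=\sqrt{1+\|\bm z\|_2^2}$.
Fix $\bm z\in\C^m$, and write $\bm\xi=\bm\xi_i$ and $\bm u=\bm z/\varphi(\bm z)$, so that $\|\bm u\|_2\le1$.
The square root lies below its tangents and $\varphi\ge1$, hence
\begin{align*}
    \varphi(\bm z+\bm\xi)-\varphi(\bm z)
    \le\frac{2\re(\bm z\herm\bm\xi)+\|\bm\xi\|_2^2}{2\varphi(\bm z)}
    \le\re(\bm u\herm\bm\xi)+\tfrac12\|\bm\xi\|_2^2\eqqcolon Y .
\end{align*}
We have $\E Y=\frac12\E\|\bm\xi\|_2^2$.
From $\|\bm\xi\|_2\le1/t\le1$ we get $tY\le3/2$ and
\begin{align*}
    tY^2\le2t|\bm u\herm\bm\xi|^2+\tfrac t2\|\bm\xi\|_2^4
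    \le2t|\bm u\herm\bm\xi|^2+\tfrac12\|\bm\xi\|_2^2 .
\end{align*}
Further, $e^s\le1+s+s^2$ for $s\le3/2$, because $(e^s-1-s)/s^2$ is increasing and $e^{3/2}<19/4$.
Therefore
\begin{align*}
    \E\,e^{tY}
    \le1+t\,\E(Y+tY^2)
    \le1+t\big(\E\|\bm\xi\|_2^2+2t\,\E|\bm u\herm\bm\xi|^2\big)
    \le e^{t/n} .
\end{align*}
So \eqref{eq:markov} applies to $\Phi=e^{t\varphi}$ with $\gamma=t/n$ and $\Phi(0)=e^t$.
It gives $\varphi(\sum_i\bm\xi_i)\le3$, which is the claim.
\end{proof}

For matrices we use the potential $\tr e^{-\bm A}$ of Ahlswede and Winter \cite{AW02}, who estimate one step by the Golden--Thompson inequality.
We instead sum a scalar inequality over two eigenbases.
This device underlies the generalized Klein inequality \cite[Prop.~3]{Petz94}.
It was used for matrix concentration, together with exchangeable pairs, in \cite[Sec.~3.4]{MJCFT14}.

\begin{lemma}[One step for the trace]\label{l:trace}
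For Hermitian $\bm A,\bm X\in\C^{m\times m}$ with $0\preceq\bm X\preceq\Id$ we have
\begin{align*}
    \tr e^{-\bm A-\bm X}\le\tr e^{-\bm A}-\tfrac35\tr(e^{-\bm A}\bm X) .
\end{align*}
\end{lemma}

\begin{proof}
The function $h(s)=e^s(5-4s+s^2)+s^2$ has $h''(s)=2-e^s(1-s)(1+s)\ge0$.
This is clear for $|s|\ge1$ and follows from $e^s(1-s)\le1$ for $|s|<1$.
Thus $h(s)\ge h(0)+h'(0)s=5+s$, that is,
\begin{align}\label{eq:scalar}
    5+(s-s^2)\le e^s\big(5-3s-(s-s^2)\big)
    \quad\text{for all } s\in\mathbb R .
\end{align}
Choose orthonormal eigenbases with $\bm A\bm p_j=\lambda_j\bm p_j$ and $(\bm A+\bm X)\bm q_k=\mu_k\bm q_k$, and put $s_{jk}=\mu_k-\lambda_j$.
Then $\bm q_k\herm\bm X\bm p_j=s_{jk}\,\bm q_k\herm\bm p_j$, so Parseval's identity gives, for $\ell=0,1,2$,
\begin{align*}
    \sum_js_{jk}^\ell|\bm q_k\herm\bm p_j|^2=\bm q_k\herm\bm X^\ell\bm q_k
    \quad\text{and}\quad
    \sum_ks_{jk}^\ell|\bm q_k\herm\bm p_j|^2=\bm p_j\herm\bm X^\ell\bm p_j .
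\end{align*}
We multiply \eqref{eq:scalar} at $s=s_{jk}$ by $e^{-\mu_k}|\bm q_k\herm\bm p_j|^2$ and sum over $j$ and $k$:
\begin{align*}
    \tr\Big(e^{-\bm A-\bm X}\big(5\,\Id+(\bm X-\bm X^2)\big)\Big)
    \le\tr\Big(e^{-\bm A}\big(5\,\Id-3\bm X-(\bm X-\bm X^2)\big)\Big) .
\end{align*}
Since $\bm X-\bm X^2\succeq0$ and both exponentials are positive definite, we may drop $\bm X-\bm X^2$ on both sides.
\end{proof}

\begin{lemma}[Smallest eigenvalue]\label{l:gram}
Let $t\ge0$ and let $\bm v_1,\dots,\bm v_n$ be independent random vectors in $\C^m$ with $\E(\bm v_i\bm v_i\herm)=\Id$ and $\|\bm v_i\|_2^2\le K$ almost surely.
Then $\bm G=\sum_{i=1}^n\bm v_i\bm v_i\herm$ satisfies
\begin{align*}
    \lambda_{\min}(\bm G)\ge\tfrac35n-K(\log(m)+t)
\end{align*}
with probability at least $1-\exp(-t)$.
\end{lemma}

\begin{proof}
Let $\Phi(\bm A)=\tr e^{-\bm A}$ and $Z_i=\bm v_i\bm v_i\herm/K$.
Lemma~\ref{l:trace} gives $\E\,\Phi(\bm A+Z_i)\le(1-\frac3{5K})\Phi(\bm A)$.
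So \eqref{eq:markov} applies with $\gamma=-\frac3{5K}$ and yields
$e^{-\lambda_{\min}(\bm G)/K}\le\Phi(\bm G/K)\le m\,e^{t-3n/(5K)}$.
It remains to take logarithms.
\end{proof}

\section{Error bounds for least squares}\label{sec:lsq}

We now write the least squares error in terms of the two sums from Section~\ref{sec:prob}.
Let
\begin{align*}
    \bm v_i=\sqrt{\beta(\bm x^i)}\,\Big(\overline{\eta_k(\bm x^i)}\Big)_{k=0}^{m-1},
    \qquad
    \bm G=\sum_{i=1}^n\bm v_i\bm v_i\herm,
    \qquad
    \bm\xi_i=\sqrt{\beta(\bm x^i)}\,\big(r(\bm x^i)+\varepsilon_i\big)\bm v_i ,
\end{align*}
and let $\hat{\bm g}$ and $\hat{\bm f}$ be the coefficient vectors of $S_m\bm y$ and $Pf$.
The normal equation reads $\bm G\hat{\bm g}=\sum_i\sqrt{\beta(\bm x^i)}\,y_i\bm v_i$.
Inserting $y_i=(Pf)(\bm x^i)+r(\bm x^i)+\varepsilon_i$ turns it into
\begin{align}\label{eq:normal}
    \bm G(\hat{\bm g}-\hat{\bm f})=\sum_{i=1}^n\bm\xi_i .
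\end{align}
Because $r$ is orthogonal to $V_m$, it enters this sum in the same way as centered noise.
This observation is standard, cf.\ \cite{CDL13, HKZ14, Oliveira16}.

\begin{proof}[Proof of Theorem~\ref{t:refined}]
We write $b=\|\beta\|_\infty$ and may assume that the right-hand side of \eqref{eq:refined} is finite.
The identity $\E(\beta(\bm x^i)g(\bm x^i))=\int_Dg\,\mathrm d\varrho_T$, the orthonormality of the $\eta_k$, and $r\perp V_m$ give
\begin{align*}
    \E(\bm v_i\bm v_i\herm)=\Id,
    \qquad
    \E\big(\beta(\bm x^i)|r(\bm x^i)|^2\big)=e_2^2,
    \qquad
    \E\,\bm\xi_i=\bm 0 ,
\end{align*}
where we also used that $\varepsilon_i$ is centered and independent of $\bm x^i$.
For the same reason the mixed terms of $r(\bm x^i)$ and $\varepsilon_i$ vanish in second moments.
With $\|\bm v_i\|_2^2\le K$ we obtain, for $\|\bm u\|_2\le1$,
\begin{align*}
    \E\|\bm\xi_i\|_2^2&\le Ke_2^2+b\sigma^2\,\E\|\bm v_i\|_2^2=Ke_2^2+bm\sigma^2,\\
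    \E|\bm u\herm\bm\xi_i|^2&\le Ke_2^2+bB^2\,\E|\bm u\herm\bm v_i|^2\le Ke_2^2+bB^2,\\
    \|\bm\xi_i\|_2^2&\le2R^2+2bKB^2\quad\text{almost surely}.
\end{align*}
As $t\ge1$ and $Kt\le n$, the assumptions of Lemma~\ref{l:vector} hold with
\begin{align*}
    a^2=3ntKe_2^2+2t^2R^2+nb(m\sigma^2+2tB^2) .
\end{align*}
By Lemmas~\ref{l:vector} and~\ref{l:gram} and by \eqref{eq:oversampling}, with probability at least $1-2\exp(-t)$ we have both
\begin{align*}
    \Big\|\sum_{i=1}^n\bm\xi_i\Big\|_2^2\le8a^2
    \quad\text{and}\quad
    \lambda_{\min}(\bm G)\ge\frac{3n}5-\frac n{10}=\frac n2 .
\end{align*}
Then $S_m\bm y$ is unique, and \eqref{eq:normal} gives
$\|S_m\bm y-Pf\|_{L_2}^2=\|\hat{\bm g}-\hat{\bm f}\|_2^2\le32a^2/n^2$.
Together with \eqref{eq:split} this is \eqref{eq:refined}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $t<1$ we have $1-3\exp(-t)<0$, so let $t\ge1$.
We may assume $\sigma\le B$, since replacing $\sigma$ by $\min\{\sigma,B\}$ keeps the assumptions and does not increase the bound.
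By \eqref{eq:oversampling} we have $10Kt\le n$.
In case (i) we have $R^2\le Ke_\infty^2$, and in case (ii) we have $R^2\le\|\beta^2N\|_\infty e_\infty^2$.
Either way $5tR^2\le ne_\infty^2$.
Hence the right-hand side of \eqref{eq:refined} is at most
\begin{align*}
    11e_2^2+13\,\frac tn\,e_\infty^2+\|\beta\|_\infty\frac{32mB\sqrt{t\sigma^2}+64B^2t}{n} ,
\end{align*}
which does not exceed the right-hand side of \eqref{eq:main}.
\end{proof}

\begin{remark}
The noise may depend on the sampling point.
The proofs only use that the pairs $(\bm x^i,\varepsilon_i)$ are independent with $\E(\varepsilon_i\mid\bm x^i)=0$, $\E(|\varepsilon_i|^2\mid\bm x^i)\le\sigma^2$, and $|\varepsilon_i|\le B$.
\end{remark}

\section{An example on the unit interval}\label{sec:example}

This section is not needed for the proofs above.
It shows that \eqref{eq:main} with $e_\infty=\|r\|_\infty$ can fail for general $\beta$, even for exact samples and a probability measure $\varrho_T$.

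Let $D=[0,1]$, $\mathrm d\varrho_T=\mathrm dx$, $m=1$, $\eta_0\equiv1$, and $\sigma=B=0$.
For an integer $t\ge2$ we put $q=t^{-3}$, $n=10t^4$, and
\begin{align*}
    f(x)=\begin{cases}1&\text{for }x\le q,\\0&\text{for }x>q,\end{cases}
    \qquad
    \beta(x)=\begin{cases}1/q&\text{for }x\le q,\\1/(1+q)&\text{for }x>q.\end{cases}
\end{align*}
Then $\int_0^11/\beta\,\mathrm dx=q^2+(1-q)(1+q)=1$ and $K=t^3$, so \eqref{eq:oversampling} holds with equality.
The residual $r=f-q$ has $e_2^2\le q$ and $\|r\|_\infty\le1$.
As $t/n\le q$, the right-hand side of \eqref{eq:main} with $e_\infty=\|r\|_\infty$ is at most $56t^{-3}$.

The approximation $S_1\bm y$ is the constant $\sum_i\beta(x^i)f(x^i)/\sum_i\beta(x^i)$.
If $k\ge1$ of the points lie in $[0,q]$, this constant is at least $k/(k+nq)\ge1/(1+10t)$.
Integrating over $(q,1]$ then gives
\begin{align*}
    \|f-S_1\bm y\|_{L_2}^2\ge\frac{1-t^{-3}}{(1+10t)^2} .
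\end{align*}
This happens with probability $1-(1-q^2)^n\ge1-\exp(-10t^{-2})$.
For large $t$, for instance $t=10^4$, this error exceeds $56t^{-3}$ and this probability exceeds $3\exp(-t)$.
Letting $t\to\infty$ shows that no other constant in place of $14$ would repair the unweighted bound.

\begin{thebibliography}{99}

\bibitem{Adcock24}
B.~Adcock.
Optimal sampling for least-squares approximation.
arXiv:2409.02342, 2024.

\bibitem{AW02}
R.~Ahlswede and A.~Winter.
Strong converse for identification via quantum channels.
\emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.

\bibitem{Bartel23}
F.~Bartel.
Error guarantees for least squares approximation with noisy samples in domain adaptation.
\emph{SMAI J. Comput. Math.}, 9:95--120, 2023.
Statements and numbering are quoted from arXiv:2204.04436.

\bibitem{Bellec19}
P.~C. Bellec.
Concentration of quadratic forms under a Bernstein moment assumption.
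arXiv:1901.08736, 2019.

\bibitem{Bousquet02}
O.~Bousquet.
A Bennett concentration inequality and its application to suprema of empirical processes.
\emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.

\bibitem{CDL13}
A.~Cohen, M.~A. Davenport, and D.~Leviatan.
On the stability and accuracy of least squares approximations.
\emph{Found. Comput. Math.}, 13:819--834, 2013.

\bibitem{CM17}
A.~Cohen and G.~Migliorati.
Optimal weighted least-squares methods.
\emph{SMAI J. Comput. Math.}, 3:181--203, 2017.

\bibitem{DM17}
A.~Durmus and \'E.~Moulines.
Nonasymptotic convergence analysis for the unadjusted Langevin algorithm.
\emph{Ann. Appl. Probab.}, 27:1551--1587, 2017.

\bibitem{HKZ14}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Random design analysis of ridge regression.
\emph{Found. Comput. Math.}, 14:569--600, 2014.
Numbering as in arXiv:1106.2363.

\bibitem{Janz26}
D.~Janz.
Self-normalised Bennett inequalities for Hilbert-valued martingales.
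arXiv:2608.15874, 2026.

\bibitem{MJCFT14}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp.
Matrix concentration inequalities via the method of exchangeable pairs.
\emph{Ann. Probab.}, 42:906--945, 2014.

\bibitem{Oliveira16}
R.~I. Oliveira.
The lower tail of random quadratic forms with applications to ordinary least squares.
\emph{Probab. Theory Related Fields}, 166:1175--1194, 2016.

\bibitem{Petz94}
D.~Petz.
A survey of certain trace inequalities.
\emph{Banach Center Publ.}, 30:287--298, 1994.

\bibitem{Pinelis94}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{Tropp12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12:389--434, 2012.

\end{thebibliography}

\end{document}
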